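# Spectral Independence and Entropy Factorization for Many-Body Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that spectral independence implies block factorization of entropy for totally connected, marginally bounded spin systems with interactions of any order $k$. We assume no bound on the degree and no summability of the interaction, and we allow hard constraints. Consequently, all heat-bath block dynamics have optimal mixing time and optimal entropy decay. For $k=2$ this is due to Blanca et al. on bounded-degree graphs and to Guo and Pan on arbitrary graphs. Without hard constraints, and for a fixed marginal bound $b$, our constant is $k^{O(1+\eta)}$, where $\eta$ is the spectral independence parameter. We show that this dependence is optimal. For pairwise systems we also reduce the dependence on $1/b$ from exponential to quasi-polynomial. On bounded-degree graphs we obtain the optimal order $b^{-\Theta(1+\eta)}$.

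## 1 Introduction

Spectral independence, introduced by Anari, Liu and Oveis Gharan [ALO20], bounds the correlations between pairs of spins under every boundary condition. For nearest-neighbor systems on bounded-degree graphs, Chen, Liu and Vigoda [CLV21] showed that it forces optimal mixing of the Glauber dynamics. Blanca, Caputo, Chen, Parisi, Štefankovič and Vigoda [BCC+22] extended this to every heat-bath block dynamics.

Guo and Pan [GP26] recently removed the degree bound for pairwise interactions. They also showed that the implication fails for general many-body interactions. This leaves two questions. Does the implication hold for interactions among three spins, or any bounded number of spins? And what is the true size of the constant? We answer the first question affirmatively, and we answer the second in several regimes.

Let $V$ be a set of $n$ sites. A *spin system of order $k$* is a probability measure on $[q]^V$ of the form
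$$\mu(\sigma)\propto\prod_{A\subset V,\ |A|\le k}\psi_A(\sigma_A),\qquad \psi_A\ge0 .$$
A site may appear in any number of factors. Similarly, a function has *order $k$* if it is a sum of functions of at most $k$ spins each. We write $\operatorname{Lip}(H)$ for the largest change in $H$ caused by changing one spin.

Given a distribution $\alpha$ on subsets of $V$, the *heat-bath block dynamics* draws $B\sim\alpha$ and resamples $\sigma_B$ from its conditional law. Put $\delta(\alpha)=\min_x\sum_{B\ni x}\alpha_B$. As in [BCC+22], we use two notions of optimality, both uniform in $\alpha$. *Optimal mixing* means mixing time $O(\delta(\alpha)^{-1}\log n)$, and *optimal entropy decay* means modified log-Sobolev constant $\Omega(\delta(\alpha))$.

### 1.1 Applications

Our first application extends the link between coupling and entropy decay in [BCC+22] to every order and every degree. The terminology is defined in Section 1.2.

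**Theorem 1.1.** *Let $\mu$ be a totally connected, $b$-marginally bounded spin system of order $k$. Let $d$ be a metric within a factor $\gamma$ of the Hamming metric. Suppose that for each pinning $\tau$ there is a chain $P^\tau$ with stationary law $\mu^\tau$ such that:*

1. *from any two states, one step of $P^\tau$ can be coupled to contract $d$ by a factor $1-\lambda$ in expectation;*
2. *pinning one more site to its current spin changes the one-step law by at most $\Phi$ in the Wasserstein distance of the Hamming metric.*

*Then all heat-bath block dynamics have optimal mixing and optimal entropy decay. The constants depend only on $k$, $b$ and $\gamma^2\Phi/\lambda$.*

The second application is a high-temperature criterion that is uniform in $q$ and in the external fields.

**Theorem 1.2.** *Let $\mu\propto e^H\pi$, where $\pi$ is any product measure, $H$ has order $k$, and $\operatorname{Lip}(H)\le1/(8k^2)$. Then every heat-bath block dynamics has modified log-Sobolev constant at least $k^{-O(1)}\delta(\alpha)$.*

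For example, put $\pm1$ spins on three copies of $\mathbb F_2^r$, let $N=2^r$, and take
$$H=\beta N^{-3/2}\sum_{x,y,z}(-1)^{x\cdot y+y\cdot z+z\cdot x}\,\sigma_x\sigma'_y\sigma''_z. \tag{1.1}$$
Each slice of the sign tensor is a Hadamard matrix, so $\operatorname{Lip}(H)\le2\beta$. Theorem 1.2 therefore applies for $0\le\beta\le1/144$, although the absolute couplings at a site sum to $\beta\sqrt N$.

### 1.2 Spectral independence definitions

Let $\Omega$ be the support of $\mu$. A *pattern* is an assignment of spins to a subset of $V$. It is *feasible* if it extends to an element of $\Omega$. A feasible pattern $\tau$ is also called a *pinning*, and $\mu^\tau$ denotes the conditional measure.

**Definition 1.3.** The measure $\mu$ is *$\eta$-spectrally independent* if, for every pinning $\tau$ and all functions $\ell_x=\ell_x(\sigma_x)$,
$$\operatorname{Var}_{\mu^\tau}\Big(\sum_x\ell_x\Big)\le(1+\eta)\sum_x\operatorname{Var}_{\mu^\tau}(\ell_x). \tag{1.2}$$

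This is the variational form of $\lambda_1(J^\tau)\le\eta$. Here $J^\tau$ is the influence matrix, with entries $\mu^\tau(\sigma_y=c\mid\sigma_x=a)-\mu^\tau(\sigma_y=c)$ for $x\ne y$ and zero for $x=y$.

**Definition 1.4.** The measure $\mu$ is *$b$-marginally bounded* if every positive probability $\mu^\tau(\sigma_x=a)$ is at least $b$. It is *totally connected* if the support of every $\mu^\tau$ is connected by single-site changes. Its *constraint degree* $D$ is the least maximum degree of a graph on $V$ such that $\Omega$ is defined by forbidding patterns on cliques of that graph.

Thus $D=0$ when there are no hard constraints. Also $D\le\Delta$, where $\Delta$ is the maximum degree of the *interaction graph*, which joins two sites if they share a nonconstant factor. Throughout, $k\ge2$, $b\le1/3$, $\eta\ge0$ and $\bar\eta=1+\eta$. Implicit constants in exponents are absolute unless a parameter is said to be fixed.

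### 1.3 Consequences of spectral independence

Write $\operatorname{Ent}f=\mu[f\log(f/\mu[f])]$, and let $\operatorname{Ent}_Bf$ be the entropy conditional on the spins outside $B$. Following Caputo and Parisi [CP21], *general block factorization* (GBF) holds with constant $C$ if
$$\delta(\alpha)\operatorname{Ent}f\le C\sum_B\alpha_B\,\mu[\operatorname{Ent}_Bf]\qquad\text{for all }\alpha\text{ and all }f\ge0. \tag{1.3}$$
The same inequality for the variance says that every block dynamics has spectral gap at least $\delta(\alpha)/C$.

For pairwise systems, the main theorem of [BCC+22, Theorem 1.7] gives (1.3) with $C=(2/b)^{O(\Delta(1+\eta/b))}$. Blanca and Zhang [BZ23] obtained bounds polynomial in $\Delta\log n$. Caputo, Chen and Parisi [CCP25] obtained degree-free bounds at high temperature and for the Ising model in the uniqueness region. Degree-free criteria for the Glauber dynamics appear in [CF24, HT26].

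The closest result to ours is [GP26, Theorem 1.1]. For pairwise systems of full support it gives $C=b^{-O(q(1+\eta/b))}$. With hard constraints, its proof gives a constant that is doubly exponential in $\eta/b^2$. That proof first shows that the interactions at a site are absolutely summable, and (1.1) shows that this fails for $k=3$.

Our main result is the following.

**Theorem 1.5.** *Let $\mu$ be a totally connected spin system of order $k$ that is $\eta$-spectrally independent and $b$-marginally bounded. Then GBF holds with a constant depending only on $k$, $b$ and $\eta$. All heat-bath block dynamics have optimal mixing and optimal entropy decay. More precisely:*

1. *GBF holds with $C=\big(k(D+1)/b\big)^{O((1+\eta)\log(1/b))}$.*
2. *Its variance version holds with $C=\big(k(D+1)/b\big)^{O(1+\eta)}$.*
3. *The hypotheses force $D\le\big(k(1+\eta)/b\big)^{O(k^2)}$.*

For $k=2$, hard constraints included, this gives $C=((1+\eta)/b)^{O((1+\eta)\log(1/b))}$.

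Without hard constraints, the marginal bound can be replaced by a bound on the interaction alone. The constant then depends neither on $q$ nor on the external fields.

**Theorem 1.6.** *Let $\mu\propto e^H\pi$, where $\pi$ is any product measure, $H$ has order $k$, and $\operatorname{Lip}(H)\le\Lambda$ with $\Lambda\ge1$. If $\mu$ is $\eta$-spectrally independent, then GBF holds with $C=(ke^\Lambda)^{O((1+\eta)\Lambda)}$.*

In the bounded-degree setting of [BCC+22], the constant is polynomial in $1/b$.

**Theorem 1.7.** *Under the hypotheses of Theorem 1.5, if the interaction graph has maximum degree $\Delta\ge2$, then GBF holds with $C=b^{-O((1+\eta)\log\Delta)}$.*

### 1.4 Optimality of the constants

GBF under all pinnings implies spectral independence [AJK+24], so that hypothesis is necessary. The next theorem shows that the constants have the right form.

**Theorem 1.8.** *There are absolute constants $c,\eta_0,b_0>0$ such that the following hold for all $\eta\ge\eta_0$.*

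1. *For every $k\ge\eta^4$, some $\eta$-spectrally independent, $\frac19$-marginally bounded system of order $k$ with full support requires $C\ge k^{c\eta}$.*
2. *For every $b\le b_0$, some $\eta$-spectrally independent, $b$-marginally bounded Ising model on a cubic graph requires $C\ge b^{-c\eta}$.*

*Both bounds already hold for the variance and single-site blocks.*

In these ranges, the optimal variance constant without hard constraints is therefore $(k/b)^{\Theta(\eta)}$. The optimal entropy constant is $k^{\Theta(\eta)}$ for fixed $b\le1/9$ without hard constraints, and $b^{-\Theta(\eta)}$ for fixed $\Delta\ge3$. We do not know whether the factor $\log(1/b)$ in Theorem 1.5(1) is needed. Nor do we know whether the dependence on $k$ stays polynomial for arbitrary hard constraints.

The paper is organized as follows. Section 2 contains preliminaries. Section 3 compares arbitrary blocks with sparse random blocks, using the *block sensitivity* of the local fields in place of summability. Section 4 removes hard constraints by a random deletion process. Section 5 derives the bound for sparse random blocks from spectral independence and proves the applications. Section 6 proves Theorem 1.8.

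## 2 Preliminaries

### 2.1 Some basic properties of entropy

We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. The *$A$-fiber* of $\sigma$ is the set of configurations that agree with $\sigma$ off $A$. The operator $\mu_A$ is conditional expectation given the spins off $A$. For a fixed $f$, set
$$F(A)=\mu[\operatorname{Ent}_Af],\qquad d_x(A)=F(A+x)-F(A)\quad(x\notin A).$$
The function $F$ is increasing, with $F(\emptyset)=0$ and $F(V)=\operatorname{Ent}f$.

By homogeneity and continuity we may assume that $f>0$ and that $\nu=f\mu$ is a probability measure. Let $\mu_x^A$ and $\nu_x^A$ be the conditional laws of $\sigma_x$ given the spins off $A+x$. The chain rule gives
$$d_x(A)=\nu\big[\mathrm{KL}(\nu_x^A\,\|\,\mu_x^A)\big]. \tag{2.1}$$

We use four standard facts.

* **Refinement.** If $Z$ is jointly distributed with $\sigma\sim\mu$, then $\mathbb E\operatorname{Ent}(f\mid Z)$ and $\mathbb E\operatorname{Var}(f\mid Z)$ can only decrease when $Z$ is refined.
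* **Linearization.** Expanding at $f=1+\varepsilon g$ turns a linear inequality among the $F(A)$, valid for all $f$, into the same inequality for variances.
* **Entropy inequality.** For every $g$, $\nu[g]\le\mathrm{KL}(\nu\|\mu)+\log\mu[e^g]$.
* **Comparison with the variance.** If every atom of $\rho$ has mass at least $\rho_*$, then for $g\ge0$,
$$\operatorname{Var}_\rho\sqrt g\le\operatorname{Ent}_\rho g\le\big(2+\log(1/\rho_*)\big)\operatorname{Var}_\rho\sqrt g. \tag{2.2}$$
The upper bound follows from [DS96, Theorem A.1].

### 2.2 Subadditivity and uniform blocks

Call $F$ *$\kappa$-subadditive* if
$$\sum_{x\in A}d_x(A-x)\le\kappa F(A)\qquad\text{for all }A\subset V. \tag{2.3}$$
Let $S_t$ contain each site independently with probability $t$. Fix $I\subset V$ and put $S=I\cap S_t$. Then $t\frac{d}{dt}\mathbb EF(S)=\mathbb E\sum_{x\in S}d_x(S-x)$. Integrating (2.3) gives the familiar uniform block factorization
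$$\mathbb EF(I\cap S_t)\ge t^\kappa F(I). \tag{2.4}$$

### 2.3 Implications of block factorization

By convexity, GBF with constant $C$ implies that each step of a block dynamics contracts relative entropy by a factor $1-\delta(\alpha)/C$. The modified log-Sobolev constant is then at least $\delta(\alpha)/C$. The mixing time is at most $1+C\delta(\alpha)^{-1}(\log8+\log\log(1/\mu_*))$, where $\mu_*=\min_\Omega\mu$; see [BCC+22, Section 2]. For $b$-marginally bounded measures, $\mu_*\ge b^n$.

## 3 Uniform block factorization implies general block factorization

Except in the proof of Theorem 1.5, in this section $\Omega=\prod_x\Omega_x$ is a product set. Let $\sigma^{z,c}$ be $\sigma$ with the spin at $z$ set to $c$, and define
$$\nabla_{z,c}\,g(\sigma)=g(\sigma^{z,c})-g(\sigma),\qquad|\nabla_zg|=\max_c|\nabla_{z,c}\,g|.$$
Let $s_B(g,\sigma)$ be the maximum of $\sum_{x\in B}|\nabla_xg|$ over the $B$-fiber of $\sigma$. We write $s(g)$ when $B=V$.

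**Definition 3.1.** A *packing* is a family of weights $\beta_B\ge0$ with $\sum_{B\ni x}\beta_B\le1$ for all $x$. The *block sensitivity* of $g$ is
$$\operatorname{bs}(g)=\sup_{\sigma,\beta}\sum_B\beta_B\,s_B(g,\sigma),$$
where $\beta$ ranges over packings. The *local fields* of $H$ are the functions $h_z^{c,c'}(\sigma)=H(\sigma^{z,c})-H(\sigma^{z,c'})$.

Note that $s(g)\le\operatorname{bs}(g)$. The main result of this section holds at every temperature and does not use spectral independence.

**Theorem 3.2.** *Let $\mu\propto e^H\pi$, where $\pi$ is a product measure with support $\Omega$. Suppose that $\operatorname{Lip}(H)\le\Lambda$ and that every local field has block sensitivity at most $L$, where $L\ge1$. Put $\theta=(10240\,e^{15\Lambda}L^6)^{-1}$. Then for all $\alpha$ and $f$,*
$$\delta(\alpha)\,\mathbb EF(S_\theta)\le4\sum_B\alpha_BF(B).$$

The order of the interaction enters through the next lemma, where $\operatorname{osc}g=\max g-\min g$.

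**Lemma 3.3.** *If $g$ has order $k$, then $s(g)\le8k^2\operatorname{osc}g$ and $\operatorname{bs}(g)\le64k^4\operatorname{osc}g$. In particular, if $H$ has order $k$ and $\operatorname{Lip}(H)\le\Lambda$, its local fields have block sensitivity at most $128k^4\Lambda$.*

Together with Sections 4 and 5, these statements give our main theorems.

*Proof of Theorem 1.6.* Every conditional marginal at an unpinned site $x$ lies between $e^{-\Lambda}\pi_x$ and $e^\Lambda\pi_x$. By Lemma 5.1, $F$ is $\kappa$-subadditive with $\kappa=180\bar\eta\Lambda$. Now (2.4), Theorem 3.2 and Lemma 3.3 give $C=4\theta^{-\kappa}$ with $L=128k^4\Lambda$. ∎

*Proof of Theorem 1.5.* Put $\Lambda=\log(1/b)$. By Lemma 5.1, $F$ is $\kappa$-subadditive with $\kappa=90\bar\eta\Lambda$. Apply Lemmas 4.1 and 4.2 to the edges of a graph that realizes $D$. They give an independent set $I$ of that graph with
$$F(V)\le\big(e(1+8Db^{-6})\big)^\kappa F(I).$$

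Each forbidden pattern meets $I$ in at most one site. So, given any pinning of $V\setminus I$, the support is a product set. All factors are positive on this set. The conditional measure is therefore proportional to $e^H$, where $H$ has order $k$. Marginal boundedness gives $\operatorname{Lip}(H)\le\Lambda$.

Apply Theorem 3.2 to this measure with the blocks $B\cap I$, and average over the pinning. With (2.4) this yields
$$\delta(\alpha)\theta^\kappa F(I)\le\delta(\alpha)\,\mathbb EF(I\cap S_\theta)\le4\sum_B\alpha_BF(B\cap I)\le4\sum_B\alpha_BF(B),$$
where $1/\theta=(k/b)^{O(1)}$. This proves (1).

For (2), repeat the argument with variances. Theorem 3.2 and Lemma 4.2 carry over by linearization, and Lemma 5.1 now gives $\kappa=\bar\eta$. Part (3) is Lemma 4.3. The statements about the dynamics follow from Section 2.3. ∎

### 3.1 Block sensitivity

The following argument adapts the Chebyshev construction of Anshu, Ben-David and Kundu [ABK21, Lemma 28] to real functions on arbitrary alphabets. Their construction builds on Nisan and Szegedy [NS94].

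*Proof of Lemma 3.3.* Fix $\sigma$, a packing $\beta$, and for each $B$ a configuration $\sigma^B$ in the $B$-fiber of $\sigma$. We first show that
$$\Big|\sum_B\beta_B\big(g(\sigma^B)-g(\sigma)\big)\Big|\le4k^2\operatorname{osc}g. \tag{3.1}$$

For an integer $m\ge1$, form a list $B_1,B_2,\dots$ in which each nonempty $B$ appears $\lfloor m^2\beta_B\rfloor$ times. Let $T_{2m}$ be the Chebyshev polynomial of degree $2m$, and put
$$r(u)=\tfrac12\Big(1-T_{2m}\big(1-(1-\cos\tfrac{\pi}{2m})u\big)\Big).$$
Then $r(0)=0$, $r(1)=1$, and $0\le r\le1$ on $[0,m^2]$.

For bits $\xi_i$, put $N_x=\sum_{i:B_i\ni x}\xi_i\le m^2$. Define a random configuration $X$ with independent spins as follows. For each $i$ with $B_i\ni x$, the spin $X_x$ copies $\sigma^{B_i}_x$ with probability $\xi_i\,r(N_x)/N_x$. It copies $\sigma_x$ with the remaining probability $1-r(N_x)$. Since $r(u)/u$ is a polynomial, these probabilities are polynomials in $\xi$ of degree at most $2m$.

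Hence $G(\xi)=\mathbb Eg(X)$ has degree at most $2mk$. It equals $g(\sigma)$ at $\xi=0$ and $g(\sigma^{B_i})$ at the $i$-th unit vector. Let $p(t)$ be the mean of $G$ under independent Bernoulli$(t)$ bits. This polynomial has degree at most $2mk$ and takes values in $[\min g,\max g]$ on $[0,1]$. Markov's inequality for polynomials gives
$$\Big|\sum_i\big(g(\sigma^{B_i})-g(\sigma)\big)\Big|=|p'(0)|\le(2mk)^2\operatorname{osc}g .$$
Divide by $m^2$ and let $m\to\infty$ to obtain (3.1).

Let $\operatorname{osc}_B(g,\sigma)$ be the oscillation of $g$ on the $B$-fiber of $\sigma$. Choosing each $\sigma^B$ to be a maximizer, and then a minimizer, gives
$$\sum_B\beta_B\operatorname{osc}_B(g,\sigma)\le8k^2\operatorname{osc}g. \tag{3.2}$$
Now apply (3.2) with singleton blocks to the restriction of $g$ to a $B$-fiber. This gives $s_B(g,\sigma)\le8k^2\operatorname{osc}_B(g,\sigma)$. Both claims follow. ∎

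### 3.2 Reduction to strong external fields

Theorem 3.2 follows from the special case in which every site strongly prefers one spin. For the rest of the section set
$$K=e^\Lambda,\qquad M=2K^2L,\qquad Q=2K^3M^2L,\qquad\varepsilon=\frac1{80KQ^2}=2\theta .$$

**Lemma 3.4.** *Let $H$ be as in Theorem 3.2. Let $\rho\propto e^H\varpi$, where $\varpi$ is a product measure with support $\Omega$ and each $\varpi_x$ has an atom $o_x$ of mass at least $1-\varepsilon$. Let $F$ be defined with respect to $\rho$. If $\sum_{B\ni x}\beta_B=1$ for all $x$, then*
$$\mathbb EF(S_{1/2})\le4\sum_B\beta_BF(B).$$

We create the strong fields by observing the spins through noise, in the spirit of field dynamics and localization [CFYZ21, CE22]. The comparison of such an observation with an ordinary random pinning also appears, for edge observations, in [GP26].

*Proof of Theorem 3.2.* Assume $\delta=\delta(\alpha)>0$. Keep each site $x$ of a block independently with probability $\delta/\sum_{B\ni x}\alpha_B$. This can only decrease $\sum_B\alpha_BF(B)$, so we may assume that every site has coverage exactly $\delta$. Put $\beta=\alpha/\delta$.

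Draw $\sigma\sim\mu$. Obtain $Y$ from $\sigma$ by replacing the spins on an independent Bernoulli$(\varepsilon)$ set $S'$ with fresh samples from $\pi$. By Bayes' rule, the law of $\sigma$ given $Y$ is proportional to $e^H\varpi$, where $\varpi_x=(1-\varepsilon)\mathbf 1_{Y_x}+\varepsilon\pi_x$.

Let $S$ be an independent Bernoulli$(1/2)$ set. Lemma 3.4 and refinement give
$$\mathbb E\operatorname{Ent}(f\mid Y,S,\sigma_{S^c})\le4\sum_B\beta_B\,\mathbb E\operatorname{Ent}(f\mid Y,\sigma_{B^c})\le4\sum_B\beta_BF(B).$$
The triple $(Y,S,\sigma_{S^c})$ is determined by $S$, $S'$, the fresh samples, and the spins off $S\cap S'$. By refinement, the left side is at least $\mathbb EF(S\cap S')=\mathbb EF(S_\theta)$. ∎

### 3.3 Gradient estimates

Fix $\rho$ and $\beta$ as in Lemma 3.4. For $x\notin A$ define
$$u^A_{x,a}=\frac{\rho^A_x(a)}{\varpi_x(a)},\qquad g^A_{x,a}=\sum_{B\ni x}\beta_B\,u^{A\cap B}_{x,a}.$$
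We need bounds on the row sums and the column sums of the gradients of these functions.

**Lemma 3.5.** *For all $A'\subset A$ and all $\sigma$,*
$$\sum_y\big|\nabla_y\,\rho_{A'}g^A_{x,a}\big|(\sigma)\le Q\qquad\text{for all }x\notin A\text{ and all }a, \tag{3.3}$$
$$\sum_{x\notin A}\max_a\big|\nabla_{y,c}\,\rho_{A'}g^A_{x,a}(\sigma)\big|\le Q\qquad\text{for all }y\text{ and }c. \tag{3.4}$$

*Proof.* Directly from the definition of $\rho$,
$$\frac1{u^A_{x,a}(\sigma)}=\sum_{a'}\varpi_x(a')\,\big(\rho_A\,e^{h_x^{a',a}}\big)(\sigma^{x,a}). \tag{3.5}$$
In particular $1/K\le u^A_{x,a}\le K$.

Next, fix $\sigma$, a site $z\notin A+x$ and a spin $c$, and put $h=h_z^{c,\sigma_z}$. Changing $\sigma_z$ to $c$ reweights $\rho_x^A$ by the function $a\mapsto(\rho_Ae^h)(\sigma^{x,a})$. Hence
$$|\nabla_{z,c}\,u^A_{x,a}(\sigma)|\le2K\,\big|\nabla_x\log\rho_Ae^h\big|(\sigma). \tag{3.6}$$

*Step 1: a covariance bound.* We claim that on every $A$-fiber,
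$$|\operatorname{Cov}_A(g,\varphi)|\le\operatorname{Lip}(\varphi)\;\rho_A\Big[\sum_{x\in A}|\nabla_xg|\Big], \tag{3.7}$$
where the Lipschitz constant is taken on that fiber. We use the Poisson equation, as in [BN19, RR19, BCC+22].

The total variation distance between two laws on $\Omega_x$ is at most the sum of their absolute differences over $a\ne o_x$. So by (3.6) with $A=\emptyset$, changing one spin moves the single-site conditional laws by a total of at most $2\varepsilon KL\le1/2$.

Let $P$ be the Glauber dynamics on $A$. By path coupling [BD97], $P$ contracts Lipschitz constants by a factor $1-1/(2|A|)$. Thus $v=|A|^{-1}\sum_{t\ge0}P^t(\varphi-\rho_A\varphi)$ satisfies
$$\operatorname{Lip}(v)\le2\operatorname{Lip}(\varphi),\qquad\sum_{x\in A}(v-\rho_{\{x\}}v)=\varphi-\rho_A\varphi .$$
It follows that $\operatorname{Cov}_A(g,\varphi)=\sum_{x\in A}\rho_A[\operatorname{Cov}_{\{x\}}(g,v)]$. Writing a covariance with two independent copies shows that $|\operatorname{Cov}_{\{x\}}(g,v)|\le\frac12\operatorname{Lip}(v)\,\rho_{\{x\}}[|\nabla_xg|]$. This proves (3.7).

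*Step 2: conditional expectations.* We claim that for every $g$ and all $A\subset B$,
$$\operatorname{Lip}(\rho_Ag)\le M\operatorname{Lip}(g),\qquad s_B(\rho_Ag,\sigma)\le M\,s_B(g,\sigma). \tag{3.8}$$
Fix an $A$-fiber, and a spin $c_z$ for each $z\notin A$. On this fiber put $r_z=e^{h_z}/\rho_Ae^{h_z}$, where $h_z=h_z^{c_z,\sigma_z}$. Then
$$\nabla_{z,c_z}\,\rho_Ag=\rho_A[r_z\nabla_{z,c_z}g]+\operatorname{Cov}_A(g,r_z). \tag{3.9}$$
We have $\rho_Ar_z=1$ and $r_z\le K^2$. For $x\in A$ we also have $|\nabla_{x,a}r_z|\le K^2|\nabla_{x,a}h_z|$.

Apply (3.7) with $g$ as the Lipschitz function. It bounds (3.9) in absolute value by $(1+K^2L)\operatorname{Lip}(g)$, which proves the first claim.

For the second claim, use the symmetry of mixed differences:
$$\nabla_{x,a}\,h_z^{c_z,\sigma_z}(\sigma)=\nabla_{z,c_z}\,h_x^{a,\sigma_x}(\sigma).$$
It shows that $\sum_{z\in B\setminus A}\pm r_z$ is $K^2L$-Lipschitz on the fiber, for any choice of signs. Summing (3.9) with suitable signs and using (3.7), we get
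$$\sum_{z\in B\setminus A}|\nabla_{z,c_z}\rho_Ag|\le K^2\rho_A\Big[\sum_{z\in B\setminus A}|\nabla_zg|\Big]+K^2L\,\rho_A\Big[\sum_{x\in A}|\nabla_xg|\Big].$$
Since $\rho_Ag$ does not depend on the spins in $A$, the second claim follows.

*Step 3: rows and columns.* By (3.5) and (3.8), $s(u^A_{x,a})\le K^2s(1/u^A_{x,a})\le K^3ML$. The function $g^A_{x,a}$ is a convex combination of such functions. One more application of (3.8) gives (3.3).

For the columns, fix $\sigma,z,c$ and put $h=h_z^{c,\sigma_z}$. By (3.6) and (3.8), for every $B$,
$$\sum_{x\in B\setminus A}\max_a|\nabla_{z,c}\,u^{A\cap B}_{x,a}(\sigma)|\le2K^2s_B(\rho_{A\cap B}\,e^h,\sigma)\le2K^3M\,s_B(h,\sigma).$$
Terms with $z\in(A\cap B)+x$, which (3.6) does not cover, vanish. Multiply by $\beta_B$, sum over $B$, and use $\operatorname{bs}(h)\le L$. This shows that $\sum_{x\notin A}\pm g^A_{x,a_x}$ is $2K^3ML$-Lipschitz for all signs and all spins $a_x$. The first bound in (3.8) now gives (3.4). ∎

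### 3.4 Proof of Lemma 3.4

For a product measure, one proves Shearer's inequality by applying the chain rule to every block in the same order. We do the same in a random order and use Lemma 3.5 to control the error.

Put $\nu=f\rho$ and let $\sigma\sim\nu$. Independently, give the sites independent uniform times $T_x\in[0,1]$. Set $S_t=\{y:T_y<t\}$, $A_x=S_{T_x}$ and $S=S_{1/2}$. Telescoping gives
$$F(S)=\sum_{x\in S}d_x(A_x),\qquad F(B)\ge F(B\cap S)=\sum_{x\in B\cap S}d_x(A_x\cap B). \tag{3.10}$$

**The error term.** Define a law on $\Omega_x$ by $\tilde\rho_x(a)=\varpi_x(a)\,\nu_{A_x+x}[g^{A_x}_{x,a}]$. By (2.1), the tower property, and joint convexity of relative entropy,
$$\sum_{B\ni x}\beta_B\,d_x(A_x\cap B)\ge\nu\big[\mathrm{KL}(\nu_x^{A_x}\,\|\,\tilde\rho_x)\big].$$
For laws $p,r,\tilde r$, the entropy inequality applied to $\log(\tilde r/r)$ gives $\mathrm{KL}(p\|r)\le2\,\mathrm{KL}(p\|\tilde r)+\chi^2(\tilde r\|r)$. With (3.10) we obtain
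$$\mathbb EF(S)\le2\sum_B\beta_BF(B)+\mathcal E,\qquad\mathcal E=\mathbb E\sum_{x\in S}\chi^2(\tilde\rho_x\,\|\,\rho_x^{A_x}). \tag{3.11}$$
It remains to prove that $\mathcal E\le\frac12\mathbb EF(S)$.

By the tower property, $\tilde\rho_x(a)-\rho_x^{A_x}(a)=\varpi_x(a)w_{x,a}$, where
$$w_{x,a}=\nu_{A_x+x}[g^{A_x}_{x,a}]-\rho_{A_x+x}[g^{A_x}_{x,a}].$$
Since $\sum_a\varpi_x(a)w_{x,a}=0$, Cauchy–Schwarz gives $\varpi_x(o_x)w_{x,o_x}^2\le\frac\varepsilon{1-\varepsilon}\sum_{a\ne o_x}\varpi_x(a)w_{x,a}^2$. Using $\rho_x^{A_x}\ge\varpi_x/K$, we conclude that
$$\chi^2(\tilde\rho_x\,\|\,\rho_x^{A_x})\le2K\sum_{a\ne o_x}\varpi_x(a)\,w_{x,a}^2. \tag{3.12}$$

**Expansion along the ordering.** Put $e_y=\nu_y^{A_y}-\rho_y^{A_y}$, and let $\|e_y\|$ be its $\ell^1$ norm. Pinsker's inequality and (3.10) give
$$\mathbb E\sum_{y\in S}\|e_y\|^2\le2\,\mathbb EF(S). \tag{3.13}$$
For any function $g$,
$$g-\rho_{A_x+x}g=\sum_{y\in A_x+x}(\rho_{A_y}g-\rho_{A_y+y}g),$$
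$$\nu_{A_y+y}\big[\rho_{A_y}g-\rho_{A_y+y}g\big]=\sum_ce_y(c)\,\nabla_{y,c}\,\rho_{A_y}g.$$
Let $\mathcal G_x$ be generated by $T_x$, $A_x$ and the spins off $A_x+x$. With the convention $0/0=0$, define
$$m_{x,a}(y)=\sum_c\frac{|e_y(c)|}{\|e_y\|}\,\big|\nabla_{y,c}\,\rho_{A_y}g^{A_x}_{x,a}(\sigma)\big|.$$
The quantity $w_{x,a}$ does not depend on the order of the sites within $A_x$, so we may average the expansion over that order. Bounding the term $y=x$ by (3.3), we get
$$|w_{x,a}|\le Q\|e_x\|+\mathbb E\Big[\sum_{y\in A_x}m_{x,a}(y)\|e_y\|\;\Big|\;\mathcal G_x\Big]. \tag{3.14}$$

**A weighted Schur test.** Lemma 3.5 concerns fixed sets $A'$ and $A$, whereas $A_y$ and $A_x$ vary within our sums. The random order resolves this. Suppose the times of the sites in a set $W$ are independent and uniform on $[t_0,t_1]$, and the other times are fixed. Then for every $\Psi\ge0$,
$$\mathbb E\sum_{z\in W}\Psi(z,A_z,T_z)=\int_{t_0}^{t_1}\frac{dt}{t_1-t}\;\mathbb E\sum_{z\in W\setminus S_t}\Psi(z,S_t,t). \tag{3.15}$$
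Indeed, on each side the term indexed by $z$ equals $(t_1-t_0)^{-1}\int_{t_0}^{t_1}\mathbb E\Psi(z,S_t-z,t)\,dt$.

Condition first on $\sigma$, $A_x$ and $T_x=s<1/2$. The times in $A_x$ are uniform on $[0,s]$, so (3.15) and (3.3) give
$$\mathbb E\Big[\sum_{y\in A_x}m_{x,a}(y)\sqrt{T_x-T_y}\;\Big|\;\sigma,A_x,T_x\Big]\le\int_0^s\frac{Q\,dt}{\sqrt{s-t}}\le\sqrt2\,Q. \tag{3.16}$$
Condition instead on $\sigma$, $A_y$ and $T_y=t<1/2$. This determines $e_y$, and the times off $A_y+y$ are uniform on $[t,1]$. So (3.15) and (3.4) give
$$\mathbb E\Big[\sum_{x\in S:\,T_x>T_y}\frac{\max_am_{x,a}(y)}{\sqrt{T_x-T_y}}\;\Big|\;\sigma,A_y,T_y\Big]\le\int_t^{1/2}\frac{Q\,ds}{(1-s)\sqrt{s-t}}\le2\sqrt2\,Q. \tag{3.17}$$

For $x\in S$, (3.14), Cauchy–Schwarz and (3.16) yield
$$w_{x,a}^2\le2Q^2\|e_x\|^2+2\sqrt2\,Q\;\mathbb E\Big[\sum_{y\in A_x}\frac{m_{x,a}(y)\|e_y\|^2}{\sqrt{T_x-T_y}}\;\Big|\;\mathcal G_x\Big].$$
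Insert this into (3.12), whose weights sum to at most $\varepsilon$. Then sum over $x\in S$ and apply (3.17) and (3.13):
$$\mathcal E\le2K\varepsilon\,(2Q^2+8Q^2)\,\mathbb E\sum_{y\in S}\|e_y\|^2\le40K\varepsilon Q^2\,\mathbb EF(S)=\tfrac12\,\mathbb EF(S).\qquad∎$$

## 4 Removing the hard constraints

Call a set $U$ *$\Gamma$-tensorizing* if
$$F(A\cup U)-F(A)\le\Gamma\sum_{y\in U}d_y(A)\qquad\text{for all }A\subset V\setminus U. \tag{4.1}$$
The next lemma replaces the averaging over percolation clusters used in [CLV21, BCC+22, GP26]. It uses no conditional independence, so long-range interactions do not affect it.

**Lemma 4.1.** *Let $F\ge0$ be an increasing, $\kappa$-subadditive set function. Let $\mathcal U$ be a family of $\Gamma$-tensorizing sets of size $m\ge2$, with each site in at most $D$ of them. Then some set $I$ that contains no member of $\mathcal U$ satisfies*
$$F(V)\le\Big(e\big(1+(\Gamma D)^{1/(m-1)}\big)\Big)^\kappa F(I).$$

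**Lemma 4.2.** *If $\mu$ is totally connected and $b$-marginally bounded, then every set of size $m\ge2$ is $8b^{-3m}$-tensorizing. If $\mu$ is also $\eta$-spectrally independent, then every such set is $(m/b)^{7\bar\eta}$-tensorizing.*

**Lemma 4.3.** *A $b$-marginally bounded, $\eta$-spectrally independent system of order $k$ has constraint degree at most $(k\bar\eta/b)^{O(k^2)}$.*

### 4.1 The deletion process

*Proof of Lemma 4.1.* If $\mathcal U$ is empty, take $I=V$. Otherwise put $z=(\Gamma D)^{-1/(m-1)}$, $t=z/(1+z)$ and $X_0=S_t$. Give each $U\in\mathcal U$ an independent exponential clock of rate one. When the clock of $U$ rings, delete all of $U$ if it is contained in the current set, and otherwise do nothing. Let $X_s$ be the set at time $s$, and let $p_s$ be its law.

We claim that if $y\in U\in\mathcal U$, $U\subset A$ and $W=U-y$, then
$$p_s(A)\le z^{m-1}e^{-s}\,p_s(A\setminus W). \tag{4.2}$$
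Run a second process $X'$ from $X_0\setminus W$ with the same clocks. It is independent of $X_0\cap W$ and of the clock of $U$.

If $X_s=A$, then $W\subset X_0$ and the clock of $U$ has not rung. Moreover, no set meeting $W$ has been deleted, so the two processes have made the same deletions. Thus $p_s(A)\le t^{m-1}e^{-s}\,\mathbb P(X'_s=A\setminus W)$. On the other hand, $p_s(A\setminus W)\ge(1-t)^{m-1}\,\mathbb P(X'_s=A\setminus W)$. This proves (4.2).

Now use (4.1), then (4.2) with $A'=A\setminus W$, and finally (2.3):
$$\begin{aligned}
-\frac d{ds}\mathbb EF(X_s)&=\sum_{U\in\mathcal U}\sum_{A\supset U}p_s(A)\big(F(A)-F(A\setminus U)\big)\\
&\le\Gamma Dz^{m-1}e^{-s}\sum_{A'}p_s(A')\sum_{y\in A'}d_y(A'-y)\le\kappa e^{-s}\,\mathbb EF(X_s).
\end{aligned}$$
Integrating and applying (2.4) gives $\mathbb EF(X_\infty)\ge e^{-\kappa}t^\kappa F(V)$. The set $X_\infty$ contains no member of $\mathcal U$, so one of its realizations can serve as $I$. ∎

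The first bound in Lemma 4.2 is a variant of [CLV21, Lemma 4.2]. For the second we use spectral independence again inside the small set, an idea from [JPV22].

*Proof of Lemma 4.2.* Pin the spins off $A\cup U$. Let $\rho$ be the law of $\sigma_U$ and put $g=\mu_Af$. Inequality (4.1) is the average, over the pinning, of
$$\operatorname{Ent}_\rho g\le\Gamma\sum_{y\in U}\rho[\operatorname{Ent}_yg].$$
The measure $\rho$ inherits all three hypotheses from $\mu$. It has at most $b^{-m}$ atoms, each of mass at least $b^m$.

With $c=\max g$, we have
$$\operatorname{Ent}_\rho g\le\rho[g\log(g/c)-g+c]\le\rho[(g-c)^2]/c\le4(\operatorname{osc}\sqrt g)^2 .$$
By connectivity, $\sqrt g$ changes by at least $b^m\operatorname{osc}\sqrt g$ along some single-site move. By (2.2), $\sum_y\rho[\operatorname{Ent}_yg]\ge\frac12b^{3m}(\operatorname{osc}\sqrt g)^2$. This proves the first claim.

For the second claim, apply (2.4) to variances under $\rho$, with $\kappa=\bar\eta$ (Lemma 5.1) and $t=b^3/m$. The linearization of the first claim then gives
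$$\operatorname{Var}_\rho\varphi\le t^{-\bar\eta}\,\mathbb E\Big[8b^{-3|S_t|}\sum_{y\in S_t}\rho[\operatorname{Var}_y\varphi]\Big]\le8e\,t^{-\bar\eta}\sum_{y\in U}\rho[\operatorname{Var}_y\varphi].$$
Take $\varphi=\sqrt g$ and use (2.2). We get $\Gamma\le8e\,(2+m\log(1/b))\,(m/b^3)^{\bar\eta}\le(m/b)^{7\bar\eta}$. ∎

### 4.2 The constraint degree

For $k=2$, a bound of this kind appears in [GP26, Lemma 3.2].

*Proof of Lemma 4.3.* View a pattern as a set of *literals* $(x,a)$. Call patterns *separated* if they involve disjoint sets of sites.

Let $R_j$ be the largest $r$ for which there are a pattern $\tau$, a literal $u$, and patterns $P_1,\dots,P_r$ of size at most $j$, all separated, with the following property. The patterns $\tau\cup u$ and $\tau\cup P_i$ are feasible, but no $\tau\cup u\cup P_i$ is feasible. Adding the literals of a pattern $Z$ one at a time gives:

$(*)$ Suppose that $\tau\cup Z$ is feasible. Consider patterns of size at most $j$ that are separated from each other and from $\tau\cup Z$. At most $|Z|R_j$ of them are feasible with $\tau$ but not with $\tau\cup Z$.

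For $j=1$, let $X$ count the $P_i$ that occur under $\mu^\tau$. Then $\mathbb EX\ge br$ and $\operatorname{Var}X\le\bar\eta\,\mathbb EX$. Chebyshev's inequality gives $b\le\mu^\tau(u)\le\mu^\tau(X=0)\le\bar\eta/(br)$. Hence $R_1<N$, where $N=\lfloor\bar\eta/b^2\rfloor+1$.

For $j\ge2$, suppose $r>N$, and write $P_i=P_i'\cup v_i$ with $v_i$ a single literal. Choose $N$ distinct indices uniformly at random, and let $\tau'$ be the union of $\tau$ with the chosen $P_i'$. Since $R_1<N$, either $\tau'\cup u$ or one of the $N$ chosen patterns $\tau'\cup v_i$ is infeasible.

Each of these $N+1$ patterns can be built from a feasible one, namely $\tau\cup u$ or $\tau\cup P_i$, by adding the remaining random patterns $P'_l$ in turn. By $(*)$, each addition destroys feasibility with probability at most $NjR_{j-1}/(r-N)$. A union bound gives $1\le(N+1)N^2jR_{j-1}/(r-N)$. Thus $R_j\le N+2jN^3R_{j-1}$, and by induction $R_k\le(3kN^3)^k$.

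The set $\Omega$ is defined by forbidding the minimal infeasible patterns of size at most $k$. Consider those of a given size $j\ge2$ that contain a given literal. Suppose that $r\ge2$ of them form a sunflower: they share a core $Z$, and their remaining parts, the petals, have no literal in common.

By minimality, the core and the petals are feasible. Each site carries at most $1/b$ feasible literals, so we can select at least $rb/k$ separated petals. Each is infeasible with $Z$, so $(*)$ gives $r\le r_0:=\lceil k^2(3kN^3)^k/b\rceil$.

By the sunflower lemma [ER60], a family of $j$-sets with no sunflower of $r_0+1$ members has at most $j!\,r_0^j$ members. Join two sites if they share one of the forbidden patterns. The resulting graph has maximum degree at most $k^2\,k!\,r_0^k/b$. ∎

### 4.3 Bounded-degree systems

*Proof of Theorem 1.7.* Put $\Lambda=\log(1/b)$ and $m=\lceil(42\bar\eta\Lambda)^2\rceil$, so that $(m/b)^{7\bar\eta}\le2^{m-1}$. Let $\mathcal U$ be the family of connected $m$-sets in the interaction graph. A member containing $x$ is traced by a walk of length $2(m-1)$ from $x$, so each site lies in at most $\Delta^{2(m-1)}$ members.

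Lemmas 4.1, 4.2 and 5.1 give a set $I$ whose components $U_1,U_2,\dots$ each have fewer than $m$ sites, and which satisfies
$$F(V)\le\big(e(1+2\Delta^2)\big)^{90\bar\eta\Lambda}F(I).$$

Write $W_i=U_1\cup\dots\cup U_i$. Given the spins off $W_i$, the law of $\sigma_{U_i}$ coincides with its law under a pinning of all other sites. Theorem 1.5(2) applies to it with $k\le\Delta+1$ and $D\le\Delta$. Together with (2.2), this gives
$$F(W_i)-F(W_{i-1})\le\Gamma\sum_{y\in U_i}d_y(W_{i-1}),\qquad\Gamma=(2+m\Lambda)(\Delta/b)^{O(\bar\eta)}.$$

A site $y\in U_i$ has no neighbor in $W_{i-1}$. So for every $B\ni y$, convexity in (2.1) and monotonicity of $F$ give
$$d_y(W_{i-1})\le d_y(B\cap W_{i-1})\le F(B\cap W_i)-F(B\cap W_{i-1}).$$
Multiply by $\alpha_B$, and sum over $B\ni y$, over $y\in U_i$ and over $i$. We obtain $\delta(\alpha)F(I)\le m\Gamma\sum_B\alpha_BF(B)$. Altogether $C=b^{-O(\bar\eta\log\Delta)}$. ∎

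## 5 Spectral independence and subadditivity

Spectral independence is known to imply subadditivity of entropy under suitable assumptions on the marginals [CLV21, BCC+22, CE22, HT26]. We give a self-contained proof of the quantitative form used above. As in [HT26], moderate and large changes of a marginal are treated separately.

**Lemma 5.1.** *Let $\mu$ be $\eta$-spectrally independent.*

1. *The function $A\mapsto\mu[\operatorname{Var}_Af]$ is $\bar\eta$-subadditive.*
2. *Let $\Lambda\ge1$. Suppose that $\mu^{\tau'}(\sigma_x=a)\le e^\Lambda\mu^\tau(\sigma_x=a)$ whenever the pinning $\tau'$ extends $\tau$ and leaves $x$ free. Then $F$ is $90\bar\eta\Lambda$-subadditive.*

A $b$-marginally bounded measure satisfies the hypothesis of (2) with $\Lambda=\log(1/b)$.

Put $f_x=\mu[f\mid\sigma_x]$. The hypotheses are preserved by pinning. So to prove (2.3), it suffices to bound $\sum_x\operatorname{Var}f_x$ by $\kappa\operatorname{Var}f$, or $\sum_x\operatorname{Ent}f_x$ by $\kappa\operatorname{Ent}f$. Part (1) then follows from
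$$\sum_x\operatorname{Var}f_x=\operatorname{Cov}\Big(f,\sum_xf_x\Big)\le\Big(\operatorname{Var}f\cdot\bar\eta\sum_x\operatorname{Var}f_x\Big)^{1/2}.$$

### 5.1 Small external fields

**Lemma 5.2.** *Let $\mu$ be $\eta$-spectrally independent, and let $0\le h_x\le\zeta$ with $\zeta=1/(4\bar\eta)$. Then the measure proportional to $e^{\sum_xh_x(\sigma_x)}\mu$ satisfies (1.2) with factor $2\bar\eta$.*

*Proof.* For $s\in[0,1]$, let $\kappa(s)$ be the best factor in (1.2) for $\mu_s\propto e^{s\sum_xh_x}\mu$. The support is finite and does not depend on $s$, so $\kappa(s)$ is continuous.

Draw $\sigma\sim\mu_s^\tau$ and independent uniform variables $\xi_x\in[0,1]$. Let $R=\{x:\xi_x>e^{-sh_x(\sigma_x)}\}$ and $Z=(R,\sigma_R)$. Given $Z$, the fields cancel, and $\sigma$ has law $\mu^\tau(\cdot\mid\sigma_R)$. Hence, for $\ell=\sum_x\ell_x$,
$$\mathbb E\operatorname{Var}(\ell\mid Z)\le\bar\eta\sum_x\mathbb E\operatorname{Var}(\ell_x\mid Z)\le\bar\eta\sum_x\operatorname{Var}\ell_x .$$
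The variable $Z$ is determined by $\xi$ and the spins off the Bernoulli set $\{x:\xi_x\le e^{-\zeta}\}$. By refinement, Lemma 5.1(1) and (2.4), the left side is at least $e^{-\zeta\kappa(s)}\operatorname{Var}\ell$.

Thus $\kappa(s)\le\bar\eta\,e^{\zeta\kappa(s)}$. This excludes the value $\kappa(s)=2\bar\eta$, because $2>e^{1/2}$. Since $\kappa(0)\le\bar\eta$, continuity gives $\kappa(1)<2\bar\eta$. ∎

### 5.2 Proof of Lemma 5.1(2)

Let $\omega(r)=(r-1)^2/(r+1)$ and $\mathcal D=\sum_x\mu[\omega(f_x)]$. Let $\ell_x$ be the function $\frac1{8\bar\eta}\cdot\frac{f_x-1}{f_x+1}$, centered under $\mu$, and put $\ell=\sum_x\ell_x$. Then $|\ell_x|$ and $\operatorname{osc}\ell_x$ are at most $1/(4\bar\eta)$, and
$$\nu[\ell]=\frac{\mathcal D}{8\bar\eta},\qquad\sum_x\mu[\ell_x^2]\le\frac{\mathcal D}{64\bar\eta^2}.$$

Let $\mu_s\propto e^{s\ell}\mu$ and $v(s)=\mu_s[\sum_x\ell_x^2]$ for $s\in[0,1]$. Lemma 5.2 gives $\operatorname{Var}_{\mu_s}\ell\le2\bar\eta\,v(s)$. With Cauchy–Schwarz it also gives $v'(s)=\operatorname{Cov}_{\mu_s}(\sum_x\ell_x^2,\ell)\le v(s)/2$. So $v(s)\le2v(0)$, and
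$$\log\mu[e^\ell]=\int_0^1(1-s)\operatorname{Var}_{\mu_s}\ell\,ds\le2\bar\eta\,v(0)\le\frac{\mathcal D}{32\bar\eta}.$$
The entropy inequality now yields $\mathcal D\le11\bar\eta\operatorname{Ent}f$.

Next let $E_x=\{f_x>e^\Lambda\}$ and $u_x=(\log f_x-\Lambda)\mathbf 1_{E_x}$. By hypothesis, the conditional mean of $e^{u_x}$ given any other spins is at most $1+\nu(E_x)$. Hence $\log\mu[e^{\sum_xu_x}]\le\sum_x\nu(E_x)$, and the entropy inequality gives
$$\sum_x\mu[f_x\log f_x;E_x]\le\operatorname{Ent}f+2\Lambda\sum_x\nu(E_x).$$

Finally, $r\le4\omega(r)$ for $r\ge e$, and $r\log r-r+1\le4\Lambda\,\omega(r)$ for $r\le e^\Lambda$. Split $\operatorname{Ent}f_x=\mu[f_x\log f_x-f_x+1]$ according to $E_x$. We conclude that
$$\sum_x\operatorname{Ent}f_x\le\operatorname{Ent}f+8\Lambda\mathcal D\le90\bar\eta\Lambda\operatorname{Ent}f.\qquad∎$$

### 5.3 Application: contractive distributions

*Proof of Theorem 1.1.* The passage from coupling to spectral independence is [BCC+22, Theorem 4.8]. We check that it does not depend on the form of the interaction.

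Let $\tau'$ extend $\tau$ by one site, and let $W$ be the $d$-Wasserstein distance between $\mu^\tau$ and $\mu^{\tau'}$. Comparing both measures with $\mu^{\tau'}P^\tau$ gives $W\le(1-\lambda)W+\gamma\Phi$. The corresponding row of $J^\tau$ has absolute sum at most $2\gamma W$. Hence $\mu$ is spectrally independent with $\eta=2\gamma^2\Phi/\lambda$, and Theorem 1.5 applies. ∎

*Proof of Theorem 1.2.* Reweighting a law by $e^\varphi$ moves it by at most $\frac14\operatorname{osc}\varphi$ in total variation. Apply (3.2) with singleton blocks to a local field. It shows that changing one spin moves the single-site conditional laws by a total of at most $4k^2\operatorname{Lip}(H)\le1/2$.

Consider the Glauber dynamics that stays put when it selects a pinned site. By path coupling, it satisfies the two conditions of Theorem 1.1 with $\gamma=1$, $\lambda=1/(2n)$ and $\Phi=1/n$. The preceding argument gives $\eta=4$. Now apply Theorem 1.6 with $\Lambda=1$. ∎

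## 6 Lower bounds

The first example has a bottleneck at zero magnetization, which is the mechanism of the counterexample in [GP26]. Here we track how the exponent grows with $\eta$. In both examples the spins are $\pm1$, $X=\sum_x\sigma_x$ and $f=\mathbf 1\{X>0\}$.

*Proof of Theorem 1.8(1).* Let $a=\lfloor\eta/11\rfloor-1$, and let $n\in\{k-1,k\}$ be odd. Define
$$\mu(\sigma)\propto(a^2+X^2)^a .$$
The function $a\log(a^2+X^2)$ is $1$-Lipschitz in $X$. So all conditional marginals at free sites are at least $1/(1+e^2)>1/9$.

Under any pinning, the density of the free spins with respect to the uniform measure is proportional to $|P|^2$, where $P=(X+ia)^a$ has degree at most $a$. Let $\ell=\sum_xc_x\sigma_x$. In the Fourier–Walsh basis, multiplication by $\ell$ equals $T+T^*$, where $T=\sum_xc_x\partial_x$. For every multilinear polynomial $R$,
$$\|TR\|_2^2\le|c|^2\sum_x\|\partial_xR\|_2^2\le|c|^2\deg(R)\,\|R\|_2^2 .$$
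By duality, $\|T^*P\|_2^2\le(a+1)|c|^2\|P\|_2^2$. Hence $\mu^\tau[\ell^2]\le4(a+1)|c|^2$. Each free spin has variance at least $32/81$, so (1.2) holds with factor $11(a+1)\le\eta$.

By symmetry, $\operatorname{Var}f=1/4$, while $\operatorname{Var}_xf\le\frac14\mathbf 1\{|X|=1\}$. By Jensen's inequality, the uniform mean of $(a^2+X^2)^a$ is at least $n^a$. Since $n\ge(a^2+1)^2$,
$$\mu(|X|=1)\le\big((a^2+1)/n\big)^a\le n^{-a/2}.$$
Therefore $C\ge n^{a/2-1}\ge k^{c\eta}$. ∎

*Proof of Theorem 1.8(2).* There is an $h>0$ such that, for every large even $n$, some cubic graph on $n$ vertices has at least $h|A|$ edges leaving each set $A$ with $|A|\le n/2$ [Bol88]. Take such a graph with $\eta-1\le n\le\eta+1$. By Cauchy–Schwarz, every measure on $n$ sites is $(n-1)$-spectrally independent.

Give each disagreeing edge weight $e^{-\beta}$, where $e^{3\beta}=1/b-1$. This Ising model is $b$-marginally bounded. For $b\le b_0$ and an absolute constant $c'>0$,
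$$\mu(|X|\le2)\le2^ne^{-\beta h(n/2-1)}\le b^{c'n}.$$
It follows that $\operatorname{Var}f\ge1/5$, while $\operatorname{Var}_xf$ vanishes unless $|X|\le2$. Thus $C\ge b^{-c'n}/(5n)\ge b^{-c\eta}$. ∎

Taking independent copies gives examples with arbitrarily many sites.

## References

[ABK21] A. Anshu, S. Ben-David, S. Kundu. On query-to-communication lifting for adversary bounds. CCC 2021. arXiv:2012.03415.

[AJK+24] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA 2024.

[ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.

[BCC+22] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. Electron. J. Probab., 2022. Statements and numbering refer to arXiv:2103.07459v1.

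[BD97] R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. FOCS 1997.

[BN19] G. Bresler, D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. Ann. Appl. Probab., 2019.

[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin., 1988.

[BZ23] A. Blanca, X. Zhang. Rapid mixing of global Markov chains via spectral independence: the unbounded degree case. arXiv:2307.00683.

[CCP25] P. Caputo, Z. Chen, D. Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419.

[CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.

[CF24] X. Chen, W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. arXiv:2407.04672.

[CFYZ21] X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. FOCS 2021.

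[CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.

[CP21] P. Caputo, D. Parisi. Block factorization of the relative entropy via spatial mixing. Comm. Math. Phys., 2021.

[DS96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.

[ER60] P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.

[GP26] H. Guo, C. Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

[HT26] M. M. Halldórsson, C. Trehan. Entropy tensorisation from random restrictions. arXiv:2612.48223.

[JPV22] V. Jain, H. T. Pham, T.-D. Vuong. Spectral independence, coupling with the stationary distribution, and the spectral gap of the Glauber dynamics. arXiv:2105.01201.

[NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

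[RR19] G. Reinert, N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. Ann. Appl. Probab., 2019.
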